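# What Is Subscription Awareness Worth? Simple versus Optimal Data Rewards under Independent Private Ad Disutilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator that rewards ad watching sells data for two currencies, money and attention. We ask how much revenue it loses by keeping rewards independent of subscriptions. Each user privately knows its valuation for data and its disutility for each advertiser's ads, and these quantities are independent. The concave data utility and the network capacity are arbitrary. The benchmark is the best of all schemes that pay out no cash.

We prove that a single data plan, a single ad quota, or a list of single-advertiser offers earns at least $1/(12\kappa+8)$ of the optimum. Here $\kappa$ depends only on the valuation distribution and is below 7 under a monotone hazard rate. The guarantee holds for any number of advertisers, any concave wear-out, and any disutility distributions. Its linear dependence on $\kappa$ is necessary: with unrestricted valuations, subscription-unaware *data* rewards can lose an unbounded factor. For one ad stream with quadratic wear-out, subscription-unaware *bill credits* earn $1/56$ of the optimum under all independent distributions. If both the valuations and the wear-out are unrestricted, neither kind of reward has a constant guarantee.

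## I. Introduction

Several mobile operators give data to users who watch ads, and sell the resulting attention to advertisers. Such an operator must decide whether the terms of the reward should depend on what the user buys.

Yu, Wei, and Berry [1] formalized this decision. They compared a Subscription-Aware Rewarding (SAR) scheme, which rewards only subscribers, with a Subscription-Unaware Rewarding (SUR) scheme, which rewards everyone. Their model has one fixed data plan, a linear reward, identical advertisers, and a known ad disutility. They proposed three extensions, among others: optimizing plans and rewards jointly, letting the reward rate depend on the subscription, and allowing heterogeneous advertisers.

We allow all three, and we make ad disutilities private. Then the operator does not know the rate at which a user trades money for attention, and a general scheme may set a different fee for every combination of data and ads. Our question is how much this generality is worth.

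### A. Our Contributions

All results assume that a user's valuation and ad disutilities are mutually independent.

**I. Rewarding with Data (Theorem 1):** *If valuations have a monotone hazard rate, one of three simple subscription-unaware schemes is within a factor 92 of optimal, however many advertisers there are.* For valuations uniform on $[0,\theta_{\max}]$, the factor is 38. For a general valuation distribution it is $12\kappa+8$, with $\kappa$ defined in (3). The linear SAR and SUR schemes have no such guarantee (Example 1).

**II. Rewarding with Credit (Theorem 2):** *With one ad stream and the quadratic wear-out of [1], subscription-unaware bill credits are within a factor 56 of optimal for all distributions of valuation and disutility.*

**III. Limits of Unaware Rewarding (Theorems 3 and 4):** *Under any bounded utility function, the worst-case loss of unaware data rewards is at least the ratio of the mean valuation to the monopoly revenue.* This ratio can be arbitrarily large. With square-root wear-out and unrestricted valuations, bill credits can also lose an unbounded factor.

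We have not optimized the constants, and we do not address the computation of the schemes.

### B. Related Work

*1) Fee-Based and Ad-Based Services:* Sato [2], DeValve and Pekeč [3], and Ichihashi, Jeon, and Kim [4] derive optimal menus of fees and ads for one-dimensional user types. Paramahamsa [5] treats a private valuation together with a private ad disutility, and gives conditions under which particular posted prices are optimal. Gutt et al. [6] approximate a two-dimensional problem by discretized menus. Yang [7] identifies when wasteful screening instruments are useless. Ads differ from those instruments because they produce revenue. We know of no earlier constant-factor guarantee with advertiser-specific private disutilities.

*2) Simple versus Optimal Mechanisms:* For a buyer with independent item values, selling separately or as one bundle is approximately optimal [8]–[11]. Closest in form to Theorem 1 is the result of Cheng et al. [12], who add an independent private budget with a monotone hazard rate. Those buyers pay for many goods in one currency, whereas our users pay for one good in many currencies.

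We borrow the core–tail split of [9], [10] and the idea in [8] of freezing all coordinates but one. The conclusions do not carry over automatically. Two posted prices earn half the optimal revenue from two independent goods [8], and the failure of finite menus for two goods [13] relies on correlation. Theorem 3 exhibits such a failure with two independent parameters.

*3) Other Related References:* Bayesian budget-feasible procurement [14] buys from many sellers with one private cost each. Here a single user holds all the costs. Our proof of Theorem 1 also uses the van den Berg–Kesten inequality [15].

## II. Model

### A. Users

There is a unit mass of users and there are $J$ advertisers. A user has a valuation $\theta\in[0,\theta_{\max}]$ and a disutility $\phi_j>0$ per ad of advertiser $j$. The variables $\theta,\phi_1,\dots,\phi_J$ are private and independent, and $\mathbb E[\theta]>0$.

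An *offer* $(z,x,t)$ consists of a data amount $z\ge0$, ad counts $x\in[0,\infty)^J$, and a fee $t\ge0$. It gives the payoff

$$\theta u(z)-\phi\cdot x-t. \tag{1}$$

The utility function $u$ is continuous, concave, and strictly increasing, with $u(0)=0$.

### B. Advertisers

A user who watches $x$ generates ad revenue $Y(x)=\sum_jR_j(x_j)$. Each $R_j$ is continuous, concave, and nondecreasing, with $R_j(0)=0$. Concavity expresses wear-out.

The ad market of [1] corresponds to $J=1$. It has $K$ identical advertisers with effectiveness parameters $A$ and $B$. By [1, Proposition 2], selling a fraction $s$ of the slots earns $\mathbb E[Bsx-2A(sx)^2/K]$. With $X=BK/(8A)$, this leads to

$$R(x)=\begin{cases}Bx\left(1-\dfrac{x}{4X}\right),&x\le2X,\\[4pt] BX,&x>2X.\end{cases} \tag{2}$$

We call (2), with $B,X>0$, *quadratic wear-out*. The quantity $\mathbb E[R(x)]$ bounds the ad revenue in [1] from above. It equals the revenue at $s=1$ when nobody watches more than $2X$ ads, as in the schemes that we construct for Theorem 2.

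### C. Network Operator

In Stage I, the operator posts a *scheme*, which is a set of offers containing $(0,0,0)$. In Stage II, each user takes a best offer. We require that best offers exist, and the operator breaks ties measurably.

A scheme earns $\mathbb E[t+Y(x)]$. It is *feasible* if $\mathbb E[z]\le C$, where $C>0$ is the capacity. Let $\Pi^{\rm OPT}$ be the supremum of revenue over feasible schemes.

Lotteries add nothing. Replacing a lottery by the offer $(u^{-1}(\mathbb E u(z)),\mathbb Ex,\mathbb Et)$ preserves all payoffs, uses no more data, and earns no less.

### D. Subscription-Unaware Schemes

We consider two ways to make the reward depend on the ads alone.

- In a **data reward scheme**, a user who pays $t$ and watches $x$ receives $z=Q(t)+\omega(x)$. The functions $Q,\omega\ge0$ are arbitrary and vanish at zero. This extends SUR to any number of plans and to nonlinear rewards.
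- In a **credit scheme**, a user who takes $z$ and watches $x$ pays $t=\max\{T(z)-\rho(x),0\}$. The price list $T(z)\in[0,\infty]$ and the credit $\rho(x)\ge0$ are arbitrary and vanish at zero.

We write $\Pi^{\rm DR}$ and $\Pi^{\rm CR}$ for the suprema of feasible revenue in these classes.

## III. Rewarding with Data

### A. Three Simple Schemes

The following are all data reward schemes.

- A **plan** sells one data amount for one fee, without ads.
- A **quota** gives one data amount, without a fee, to every user whose ads satisfy $Y(\beta x)\ge y$. Here $\beta$ and $y$ are positive constants.
- An **offerwall** is a finite list of offers without fees, each involving a single advertiser. A user takes at most one.

Let $\Pi^{\rm SIM}$ be the supremum of feasible revenue over these three kinds of scheme.

### B. Revenue Guarantee

Let $P(\theta_0)=\Pr(\theta_0\le\theta\le2\theta_0)$. We measure the dispersion of valuations by

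$$\kappa=\mathbb E\left[\inf_{\theta_0\ge\theta/2}\frac{\max\{1,\theta/\theta_0\}}{P(\theta_0)}\right]. \tag{3}$$

**Theorem 1.** *In the model of Section II, for every $J$, $u$, $C$, $R_1,\dots,R_J$, and all independent distributions,*

$$\Pi^{\rm OPT}\le(12\kappa+8)\,\Pi^{\rm SIM}.$$

**Proposition 1.** *(i) If $\theta$ is uniform on $[0,\theta_{\max}]$, then $\kappa\le5/2$. (ii) If $\theta$ has a monotone hazard rate, meaning that $S(p)=\Pr(\theta\ge p)$ is continuous and log-concave, then $\kappa<7$. (iii) If $\theta\in[a,2^na]$ for some $a>0$ and integer $n\ge1$, then $\kappa\le2n$.*

Part (ii) covers the uniform and truncated normal distributions used in [1].

To see why Theorem 1 holds, consider a user who generates unusually high ad revenue. If no advertiser dominates that revenue, the user could meet a high quota in two disjoint ways. This is so rare that one quota accounts for all such revenue. If one advertiser dominates, its ads can be rewarded separately, and the other advertisers' offers seldom interfere.

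The next example shows that the nonlinearity of these schemes matters.

**Example 1.** Let $u(z)=\ln(1+z)$, $J=1$, $R(x)=x$, and $\phi\equiv\Phi$, and let $\theta$ be uniform on $[0,1]$. Under SAR or SUR, with any plan and any linear reward, the user's first-order condition gives $x\le\theta/\Phi$. Feasible revenue is therefore at most $1/(2\Phi)+\ln(1+C)$. A quota that gives $C$ data for $\ln(1+C)/(2\Phi)$ ads earns $\ln(1+C)/(4\Phi)$. As $\Phi\to0$, the ratio of these quantities tends to $\frac12\ln(1+C)$, which is unbounded in $C$.

## IV. Rewarding with Credit

In the ad market of [1], a change in the form of the reward removes the dependence on $\kappa$.

**Theorem 2.** *Let $J=1$ and let the wear-out be quadratic. For every $u$ and $C$, and all independent distributions of $\theta$ and $\phi$,*

$$\Pi^{\rm OPT}\le56\,\Pi^{\rm CR}.$$

Under data rewards, paying a fee buys data, which lowers the value of further rewards. Under credits, a fee and an ad requirement can both be needed for the same plan. The fee then screens the valuation, so the operator can adapt the ad requirement to it.

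The proof starts from an arbitrary scheme and samples level curves of the users' payoff at geometrically spaced heights. Each curve becomes one plan, available for several combinations of fees and ads. We arrange that different plans use disjoint ranges of ad counts, so that a single credit function implements all of them. This function need not be concave.

## V. Comparison Between Rewarding Schemes

### A. Data Rewards versus Credits

Let $r^*=\sup_p pS(p)$ be the monopoly revenue. The ratio $\mathbb E[\theta]/r^*$ is the gain from perfect price discrimination in a market without ads.

**Theorem 3.** *Fix any distribution of $\theta$, any bounded $u$, and any $0<\eta<\mathbb E[\theta]/r^*$. There is an instance with $J=1$, quadratic wear-out, and an independent finitely supported $\phi$ in which*

$$\Pi^{\rm CR}\ge\eta\,\Pi^{\rm DR}.$$

*In the same instance, for every $m\ge1$, any scheme with $m$ nonzero offers earns at most $(m/\eta)\Pi^{\rm CR}$.*

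For example, let $\theta\in[1,2^n]$ with $S(p)=1/p$ on that interval. Then $\mathbb E[\theta]/r^*=1+n\ln2>\kappa/3$. Hence the linear dependence on $\kappa$ in Theorem 1 cannot be improved, even by using arbitrary data reward schemes. Likewise, Theorem 2 cannot hold with a bounded number of offers.

### B. Unrestricted Valuations and Wear-Out

Theorem 1 gives a constant factor by restricting the valuations, and Theorem 2 does so by restricting the ad market. The two restrictions cannot both be dropped.

**Theorem 4.** *Let $J=1$ and $R(x)=\sqrt x$, and let $u$ be bounded. For every $n$, there are a capacity and independent $n$-point distributions of $\theta$ and $\phi$ such that*

$$\Pi^{\rm OPT}\ge\frac{\sqrt n}{10}\max\{\Pi^{\rm DR},\Pi^{\rm CR}\}.$$

## VI. Conclusion

Under independence, subscription awareness is worth at most a constant factor in two settings. The first has monotone-hazard-rate valuations and any number of advertisers. The second has arbitrary valuations and one ad stream with quadratic wear-out, and there the guarantee holds for credits but fails for data rewards.

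Three questions remain open: the best constants, the effect of competition between operators, and whether credits have a constant guarantee for arbitrary valuations and many advertisers with quadratic wear-out.

## Appendix A: Three Lemmas

We often use the inequality $f(\alpha x)\ge\alpha f(x)$, valid for concave $f$ with $f(0)=0$ and $\alpha\in[0,1]$. A scheme has *yield* $g$ if every chosen offer satisfies $t+Y(x)\ge gz$.

**Lemma 1.** *Let $\Pi$ be $\Pi^{\rm SIM}$ or $\Pi^{\rm CR}$. A scheme of the corresponding class with finite data demand and yield $g>\Pi/C$ is feasible, and hence earns at most $\Pi$.*

*Proof.* Suppose that its demand is $D>C$, and let $\alpha=C/D$. Replace each offer by $(u^{-1}(\alpha u(z)),\alpha x,\alpha t)$. This preserves the class and multiplies all payoffs by $\alpha$, so the choices are preserved. By concavity, the new demand is at most $C$ and the new revenue is at least $\alpha gD=gC>\Pi$. This is a contradiction. ∎

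**Lemma 2.** *Let $v>0$ and $q,x\ge0$ be Borel functions on a Borel set $\mathcal T$ of types. Suppose that each type in $\mathcal T$, evaluating pairs $(q',x')$ by $vq'-x'$, weakly prefers its own pair to $(0,0)$ and to every other type's pair with fewer ads. Let $R\ge0$ be nondecreasing and let $r<\mathbb E[R(x)\mathbf 1_{\mathcal T}]$.*

*Then some finite menu of these pairs, together with $(0,0)$, has the following property. If each type chooses using any weight $v'\ge v$ and breaks ties toward more ads, the expected value of $R$ at the chosen ad count exceeds $r$.*

*Proof.* By Lusin's theorem and approximation by simple functions, there are finitely many disjoint compact sets $\mathcal T_i\subseteq\mathcal T$ on which $v$ is continuous and for which $\sum_i\Pr(\mathcal T_i)\inf_{\mathcal T_i}R(x)>r$. From each $\mathcal T_i$, take the pair $(q_i,x_i)$ of a type with the least weight $v_i$.

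Any menu pair with $x'<x_i$ satisfies $0<x_i-x'\le v_i(q_i-q')$, and this persists for larger weights. Thus every type in $\mathcal T_i$ watches at least $x_i$ ads. ∎

The last lemma is a form of the van den Berg–Kesten inequality [15]. We include its standard proof.

**Lemma 3.** *Fix $b\ge0$ and a closed set $W\subseteq[0,\infty)^J$. Call $x\in W$ a witness for $\phi$ if $\phi\cdot x\le b$. If a witness exists with probability $p$, then two witnesses with disjoint supports exist with probability at most $p^2$.*

*Proof.* Let $\phi'$ be an independent copy of $\phi$. Let $G_k$ be the event that there are a witness $x$ for $\phi$ and a witness $x'$ for $(\phi'_1,\dots,\phi'_k,\phi_{k+1},\dots,\phi_J)$ with $x_jx'_j=0$ for all $j>k$. Then $G_0$ is the event of interest and $\Pr(G_J)=p^2$.

Condition on all variables except $\phi_k$ and $\phi'_k$. Let $I$ be the set of values of $\phi_k$ for which $G_{k-1}$ holds with $x'_k=0$. Define $I'$ likewise with $x_k=0$. Both sets are downward closed, so they are nested, and $G_{k-1}$ has conditional probability $\max\{\Pr(\phi_k\in I),\Pr(\phi_k\in I')\}$. The event $G_k$ contains both $\{\phi_k\in I\}$ and $\{\phi'_k\in I'\}$. Hence $\Pr(G_{k-1})\le\Pr(G_k)$. ∎

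## Appendix B: Proof of Theorem 1

Write $\Pi=\Pi^{\rm SIM}$. A small plan shows that $\Pi>0$, and we may assume that $\Pi<\infty$. Fix a feasible scheme, called the *benchmark*, and any $\gamma>6\Pi/C$. By Lemma 1, every simple scheme with yield $\gamma/6$ earns at most $\Pi$.

Fix a valuation $\theta>0$ and a number $\theta_0\ge\theta/2$ with $P=P(\theta_0)>0$. Put

$$\lambda=\max\{1,\theta/\theta_0\}\le2,\qquad L=\frac{\lambda\Pi}{P},\qquad b(y)=\lambda\theta_0\,u(y/\gamma).$$

Call users with valuations in $[\theta_0,2\theta_0]$ *target users*. Let $(z,x,t)$ be the benchmark choice of type $(\theta,\phi)$, and write $Y=Y(x)$. Call this choice *good* if $Y\ge\gamma z$. Payoffs are nonnegative and $\theta\le\lambda\theta_0$, so a good choice satisfies

$$\phi\cdot x\le b(Y). \tag{4}$$

**Step 1: We bound the fees.** Suppose that $t\ge\gamma z/3$. The plan that sells $z$ for $t/\lambda$ has yield $\gamma/6$. All target users buy it, because $t/\lambda\le\theta_0u(z)$. Hence $Pt/\lambda\le\Pi$, that is, $t\le L$.

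**Step 2: We bound the probability of meeting a quota.** For $y>0$, call $x'$ a *$y$-witness* for $\phi$ if $Y(x')\ge y/3$ and $\phi\cdot x'\le b(y)$. Let $E_y$ be the event that one exists.

Consider the quota that gives $y/\gamma$ data for any ads $\tilde x$ with $Y(\lambda\tilde x)\ge y/3$. Each user who accepts generates at least $y/(3\lambda)$, so the quota has yield $\gamma/6$. A target user with a witness $x'$ accepts, since watching $x'/\lambda$ costs at most $\theta_0u(y/\gamma)$. Independence gives $P\Pr(E_y)\,y/(3\lambda)\le\Pi$, and so

$$\Pr(E_y)\le3L/y. \tag{5}$$

Concavity of $Y$ and $b$ also gives the following fact.

$(\ast)$ *If $\sigma\ge1$, $y'\ge y$, $Y(x')\ge\sigma y'/3$, and $\phi\cdot x'\le\sigma b(y')$, then $\frac{y}{\sigma y'}x'$ is a $y$-witness.*

**Step 3: We bound the revenue of balanced choices.** Call a good choice *balanced* if $R_j(x_j)\le2Y/3$ for every $j$. The advertisers then split into two groups, each contributing at least $Y/3$. Indeed, if one advertiser contributes at least $Y/3$, take it alone. Otherwise, add advertisers until their contribution first reaches $Y/3$.

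If also $Y\ge y$, then (4) and $(\ast)$, with $\sigma=1$, give two $y$-witnesses with disjoint supports. By Lemma 3 and (5), this has probability at most $(3L/y)^2$.

Set $m=6L$. The good choices that are balanced or have $Y\le m$ therefore contribute, in expectation over $\phi$, at most

$$m+\int_m^\infty\left(\frac{3L}{y}\right)^2dy=7.5L. \tag{6}$$

**Step 4: We bound the remaining good choices.** Say that a good choice is in *class $j$* if $Y>m$ and $R_j(x_j)>2Y/3$. Let $D_j=\mathbb E_\phi[Y\mathbf 1_{\text{class }j}]$, and take any $d_j<D_j$. By independence, we can freeze the other disutilities at values $\phi^*_{-j}$ for which the expectation over $\phi_j$ alone exceeds $d_j$.

For each $\phi_j$ whose choice is then in class $j$, define

$$q=u(z)-\frac1\theta\Big(t+\sum_{k\ne j}\phi_k^*x_k\Big)\in[0,u(z)].$$

The payoff of this offer to type $(\theta,\phi'_j,\phi^*_{-j})$ is $\theta q-\phi'_jx_j$. Thus Lemma 2 applies to the pairs $(q,x_j)$, with $v=\theta/\phi_j$, $R=R_j$, and $r=2d_j/3$. Turn each pair in the resulting finite menu into an offer of $u^{-1}(q)$ data for $x_j/\lambda$ ads of advertiser $j$. This offer earns at least $R_j(x_j)/\lambda\ge Y/3\ge\gamma z/3$ and uses at most $z$ data.

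A target user with valuation $\theta'$ ranks these offers with weight $\lambda\theta'/\phi_j\ge v$. If only advertiser $j$'s offers are posted, that user generates at least $2d_j/(3\lambda)$ in expectation over $\phi_j$.

Now post the offers of all advertisers as one offerwall. Suppose that a target user gets a nonnegative payoff from an offer of advertiser $k$. The benchmark choice behind that offer satisfies

$$\phi_kx_k\le\lambda\theta'q\le2b(Y),\qquad R_k(x_k)>2Y/3,\qquad Y>m,$$

where $\phi_k$ is the target user's disutility. By $(\ast)$ with $\sigma=2$, the user's disutility vector lies in $E_m$. By (5), $\Pr(E_m)\le1/2$.

Fix $\theta'$ and $j$. It follows that, with probability at least $1/2$, all offers of advertisers other than $j$ give negative payoffs. This event depends only on $\phi_{-j}$. On it, the user acts as if only $j$'s offers were posted. The offerwall therefore earns at least $Pd_j/(3\lambda)$ from advertiser $j$. It has yield $\gamma/3$, so its total revenue is at most $\Pi$. Letting $d_j\uparrow D_j$ gives

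$$\sum_jD_j\le3L. \tag{7}$$

**Step 5: We combine the bounds.** Step 1, (6), and (7) give

$$\mathbb E_\phi\left[t\mathbf 1_{\{t\ge\gamma z/3\}}+Y\mathbf 1_{\{Y\ge\gamma z\}}\right]\le11.5\,\frac{\lambda\Pi}{P}.$$

Take the infimum over $\theta_0$ and then the expectation over $\theta$. Users with $\theta=0$ generate nothing, so the result is at most $11.5\kappa\Pi$. The omitted revenue is at most $\frac43\gamma\,\mathbb E[z]\le\frac43\gamma C$. Letting $\gamma\downarrow6\Pi/C$ bounds the benchmark's revenue by $(11.5\kappa+8)\Pi$. ∎

## Appendix C: Proof of Proposition 1

(i) Take $\theta_0=\theta_{\max}/2$. Then $\kappa\le2\,\mathbb E[\max\{1,2\theta/\theta_{\max}\}]=5/2$.

(ii) Log-concavity and $S(0)=1$ give $S(2a)\le S(a)^2$. Hence $P(a)\ge S(a)(1-S(a))$. The variable $p=S(\theta)$ is uniform on $(0,1)$, and $S(\theta/2)\ge\sqrt p$.

For $p\ge1/4$, take $\theta_0$ to be the median. The ratio in (3) is then at most 4 if $p\ge1/2$, and at most 8 otherwise. For $p<1/4$, take $\theta_0$ with $S(\theta_0)=\sqrt p$. In each case $\theta_0\ge\theta/2$. Therefore

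$$\kappa\le2+2+\int_0^{1/4}\frac{2\,dp}{\sqrt p\,(1-\sqrt p)}=4+4\ln2<7.$$

(iii) Partition the range into $n$ dyadic intervals, and let $\theta_0$ be the left endpoint of the interval containing $\theta$. Each interval contributes at most 2. ∎

## Appendix D: Proof of Theorem 2

Rescale the unit of ads so that $B=1$. Then $R(x)\le\min\{x,X\}$. Write $\Pi=\Pi^{\rm CR}\in(0,\infty)$, and set

$$\gamma=\frac{16\Pi}{C},\qquad\delta=\frac{3}{16e}.$$

Fix a feasible benchmark scheme.

**Step 1: We show that $\mathbb E[t]\le\Pi$.** For each $\theta$, consider the ad-free offer with data $u^{-1}(\mathbb E_\phi[u(z)])$ and price $\mathbb E_\phi[t+\phi x]$, where $(z,x,t)$ is the choice of $(\theta,\phi)$. These quantities are finite for almost every $\theta$.

The distribution of $\phi$ does not depend on $\theta$. Averaging the users' optimality conditions therefore shows that each valuation prefers its own offer to the others and to the zero offer. These offers form a credit scheme with $\rho=0$. It is feasible by Jensen's inequality, and it earns at least $\mathbb E[t]$.

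**Step 2: We isolate the main part of the ad revenue.** Call a benchmark offer *good* if $R(x)\ge\gamma z$. The other offers contribute at most $\gamma C=16\Pi$ in ad revenue. Every good offer satisfies

$$u(z)\le\bar u(x):=u(\min\{x,X\}/\gamma).$$

Call a type *saturated* if $\theta\bar u(X)\ge\phi X$. All saturated types accept the single offer $(X/\gamma,X,0)$. A credit scheme implements this offer by listing a prohibitive price and crediting all of it at $X$ ads. It earns $3X/4$ per accepting user and has yield $3\gamma/4$. By Lemma 1, saturated types contribute at most $X\Pr(\text{saturated})\le4\Pi/3$ to the benchmark's ad revenue.

Call a type *relevant* if it is unsaturated and chooses a good offer, and let $f(\theta)=\mathbb E_\phi[x\mathbf 1_{\rm relevant}]$. Relevant types have $\phi x\le\theta\bar u(X)<\phi X$, so $f\le X$. We will prove that

$$\mathbb E[f(\theta)]\le37.5\,\Pi. \tag{8}$$

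This suffices, since $1+16+4/3+37.5<56$.

**Step 3: We define the level curves.** Call $[2^i,2^{i+1})$, $i\in\mathbb Z$, *scale $i$*, and ignore scales of probability zero. In each scale, choose $\theta_i$ with $f(\theta_i)\ge\mathbb E[f(\theta)\mid\text{scale }i]$. For $w>0$, define

$$V_i(w)=\sup_{\text{good offers}}\Big(u(z)-\frac{t}{\theta_i}-wx\Big),\qquad \bar V(w)=\max_{x\ge0}\big(\bar u(x)-wx\big),$$

$$H_i(w)=\tfrac34V_i(w)+\tfrac14\bar V(w).$$

For $i\le i'$, we have $0\le V_i\le V_{i'}\le\bar V$. All these functions are convex and nonincreasing, and they tend to zero as $w\to\infty$. They are therefore strictly decreasing wherever they are positive.

For $0<s<H_i(0+)$, let $w_i(s)$ be the unique solution of $H_i(w)=s$. Then

$$s\le\bar V(w_i(s))\le4s. \tag{9}$$

Fix $\xi\in[0,1)$, and call the numbers $4^{\ell+\xi}$, $\ell\in\mathbb Z$, *levels*. For each level $s<H_i(0+)$, define the offer $(i,s)$ by

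$$z_s=u^{-1}(s),\qquad x_{i,s}=\frac{\delta s}{w_i(s)},\qquad t_{i,s}=\tfrac38\,2^is.$$

These offers have three properties.

(a) *If $i'\ge i$, then $x_{i',s}\le x_{i,s}$.* This follows from $H_{i'}\ge H_i$.

(b) *If $s'>s$ are levels, then $x_{i',s'}\ge4x_{i,s}$ for all $i,i'$.* By (9), $\bar V(w_{i'}(s'))\ge s'\ge4s\ge\bar V(w_i(s))>0$. Hence $w_{i'}(s')\le w_i(s)$.

(c) *$x_{i,s}\ge\delta\gamma z_s$.* Let $w=w_i(s)$. By (9), some $x'$ satisfies $\bar u(x')\ge s+wx'$. Then $\bar u(s/w)\ge s$, by monotonicity if $x'\le s/w$ and by concavity otherwise. Thus $z_s\le s/(w\gamma)$.

**Step 4: We build a credit scheme.** Take any finite set $\mathcal O$ of these offers, each with $x_{i,s}\le3X/16$. Let its levels be $s_1<\dots<s_k$, and choose $M>\theta_{\max}s_k$. Set $T(z_{s_\ell})=\ell M$, and $T=\infty$ at other positive data amounts. Set

$$\rho(x)=\max\big(\{0\}\cup\{\ell M-t_{i,s_\ell}:(i,s_\ell)\in\mathcal O,\ x_{i,s_\ell}\le x\}\big).$$

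A user who watches no ads buys nothing. Since ads are costly, any other optimal choice has $x=x_{i,s_\ell}$ and $\rho(x)=\ell M-t_{i,s_\ell}$ for some offer in $\mathcal O$. At that ad count, plan $z_{s_\ell}$ costs $t_{i,s_\ell}$, smaller plans are free, and larger plans cost at least $M$ and are never bought.

On $[0,3X/16]$, we have $R(x)\ge\frac{61}{64}x$. By (c), the scheme has yield $\frac{61}{64}\delta\gamma>\Pi/C$. Lemma 1 then shows that its expected ad count is at most $\frac{64}{61}\Pi$.

**Step 5: We analyze the users' choices.** Break ties toward more ads. We claim that a user in scale $i$ watches at least $x_{i,s}$ ads whenever $(i,s)\in\mathcal O$ and $\phi x_{i,s}\le t_{i,s}$.

Taking $z_s$ with $x_{i,s}$ ads gives this user at least $\theta s-2t_{i,s}\ge\theta s/4$. By (a) and (b), each candidate choice from Step 4 with fewer ads has one of two forms. It gives utility $u(z)\le s/4$, or it gives $z_s$ at a fee $t_{i',s}\ge2t_{i,s}$ with $i'>i$. Neither is better, which proves the claim.

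Now let $(\theta_i,\phi)$ be relevant, and put $w=\phi/\theta_i$. Consider any level $s$ with $w_i(s)\in[w/e,w]$. We have $s\le\bar u(X)<wX$, so

$$x_{i,s}\le\frac{3s}{16w}\le\frac{3X}{16},\qquad \phi x_{i,s}\le\frac{3}{16}\theta_is\le t_{i,s}.$$

Thus $(i,s)$ may be included in $\mathcal O$. If it is, *every* user in scale $i$ with disutility $\phi$ watches at least $x_{i,s}$ ads.

Let $a_i(\phi)$ be the largest $x_{i,s}$ over these levels. Set $a_i(\phi)=0$ if there are none or if $(\theta_i,\phi)$ is not relevant. Let $\mathcal O$ increase to the countable set of all permitted offers. Independence and monotone convergence give, for every $\xi$,

$$\sum_i\Pr(\text{scale }i)\,\mathbb E_\phi[a_i(\phi)]\le\tfrac{64}{61}\Pi. \tag{10}$$

**Step 6: We average over the levels.** Let $(\theta_i,\phi)$ be relevant, with benchmark ad count $x$, and again put $w=\phi/\theta_i$. Its benchmark choice attains $V_i(w)$, so $-x$ is a subgradient of $V_i$ at $w$. Hence $-H_i'(w')\ge\frac34x$ for almost every $w'<w$.

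By (b), $a_i(\phi)$ is at least $3/4$ of the sum of $x_{i,s}$ over the levels with $w_i(s)\in[w/e,w]$. For uniform $\xi$, the levels have intensity $ds/(s\ln4)$. Substituting $s=H_i(w')$, we obtain

$$\mathbb E_\xi[a_i(\phi)]\ge\frac34\cdot\frac{\delta}{\ln4}\int_{w/e}^{w}\frac{-H_i'(w')}{w'}\,dw'\ge\frac{9\delta}{16\ln4}\,x.$$

Average (10) over $\xi$, and use the choice of $\theta_i$ and $f(0)=0$. This gives

$$\mathbb E[f(\theta)]\le\frac{64}{61}\cdot\frac{256\,e\ln4}{27}\,\Pi<37.5\,\Pi,$$

which is (8). ∎

## Appendix E: Proof of Theorem 3

Rescale $u$ and $\theta$ so that $\sup u=1$. This does not change $\mathbb E[\theta]/r^*$. Fix an integer $n$ and $\varepsilon\in(0,1/2)$, and put

$$\Delta=\theta_{\max}/n,\qquad q=1-\varepsilon,\qquad C=u^{-1}(q).$$

Let $\phi$ equal $\phi^{(k)}=\varepsilon^{n+1-k}$ with probability $\phi^{(k)}/\sigma$, for $k=1,\dots,n$, where $\sigma=\sum_k\phi^{(k)}\le2\varepsilon$.

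**Step 1: We construct a credit scheme.** Offer $k$ gives $C$ data for the fee $t_k=q(k-1)\Delta$ and $x_k=q\Delta/\phi^{(k)}$ ads. To implement these offers, list one plan at a prohibitive price $M$, and let $\rho(x)$ be the largest $M-t_k$ with $x_k\le x$, or zero if there is none. In (2), take $B=1$ and $X$ so large that $R(x_k)\ge qx_k$ for all $k$.

A user with disutility $\phi^{(k)}$ bears the total cost $q\Delta(k'-1+\varepsilon^{k'-k})$ under offer $k'$. This is minimized at $k'=k$, because $\varepsilon^{-d}\ge d+1$ for integers $d\ge0$. The user therefore takes offer $k$ whenever $\theta\ge k\Delta$. Hence

$$\Pi^{\rm CR}\ge\frac{q^2\Delta}{\sigma}\sum_{k=1}^nS(k\Delta)\ge\frac{q^2}{\sigma}\big(\mathbb E[\theta]-\Delta\big). \tag{11}$$

**Step 2: We bound every data reward scheme.** Suppose that a user chooses $(t,x)$, and let $x'<x$. Optimality forces $\omega(x)>\omega(x')$, and concavity gives

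$$\begin{aligned}\phi(x-x')&\le\theta\big[u(Q(t)+\omega(x))-u(Q(t)+\omega(x'))\big]\\&\le\theta\big[u(\omega(x))-u(\omega(x'))\big].\end{aligned} \tag{12}$$

Thus Lemma 2 applies to the pairs $(u(\omega(x)),x)$ with $v=\theta/\phi$, on the types with $\theta>0$.

A menu of allocations in $[0,1]$, sold to a buyer with value $v$, earns at most the best posted-price revenue $\sup_pp\Pr(v\ge p)$ [16], [8]. The same quantity therefore bounds $\mathbb E[x]$. For every $p$,

$$p\Pr(v\ge p)=\frac1\sigma\sum_kp\phi^{(k)}S(p\phi^{(k)})\le\frac{r^*+2\varepsilon\theta_{\max}}{\sigma}. \tag{13}$$

Indeed, the terms with $p\phi^{(k)}>\theta_{\max}$ vanish. The remaining term of largest index is at most $r^*$, and the others sum to at most $\theta_{\max}(\varepsilon+\varepsilon^2+\cdots)$.

Fees are at most $\theta_{\max}\le2\varepsilon\theta_{\max}/\sigma$. Hence $\Pi^{\rm DR}\le(r^*+4\varepsilon\theta_{\max})/\sigma$.

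**Step 3: We bound finite schemes.** An offer with $x$ ads is taken only by users with $v\ge x$. By (13), a scheme with $m$ nonzero offers earns at most $m(r^*+4\varepsilon\theta_{\max})/\sigma$. Comparing both bounds with (11), for large $n$ and small $\varepsilon$, completes the proof. ∎

## Appendix F: Proof of Theorem 4

Rescale so that $\sup u=1$. Let $\Lambda=6n^2$, $\alpha=1/(5n)$, and $C=u^{-1}(4/5)$, and let $M$ be large. For $i,k=1,\dots,n$:

- the valuation $\theta_i=\Lambda^i$ has probability proportional to $\theta_i^{-1/2}$;
- the disutility $\phi^{(k)}=\Lambda^{-nk}/M$ has probability proportional to $(\phi^{(k)})^{1/2}$.

For a type $c=(i,k)$ that chooses $(z_c,x_c,t_c)$, put $v_c=\theta_i/\phi^{(k)}=M\Lambda^{i+nk}$ and $a_c=x_c/v_c\le1$. The ad revenue is $Z\sum_c\sqrt{a_c}$, where $Z$ is proportional to $\sqrt M$. Fees are at most $\Lambda^n$, which is negligible compared with $Z$ as $M\to\infty$.

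**Step 1: We construct a scheme.** Offer $(i,k)$ has $u(z)=2\alpha(i+k)$, fee $\alpha\theta_i$, and $\alpha v_{(i,k)}$ ads. This scheme is feasible.

Since $\alpha\Lambda>1$, type $(i,k)$ gets a negative payoff from every offer $(i',k')$ with $i'>i$ or $k'>k$. Its own offer gives $2\alpha(i+k-1)\theta_i$, and no remaining offer gives more. Thus every $a_c$ equals $\alpha$, and $\sum_c\sqrt{a_c}=n^{3/2}/\sqrt5$.

**Step 2: We bound data reward schemes.** Call $c$ *active* if $a_c\ge1/n^2$. Inactive types contribute at most $n$ to $\sum_c\sqrt{a_c}$.

Order the active types by $v_c$, and let $c^-$ and $c^+$ be the predecessor and successor of $c$. For the first active type, set $x_{c^-}=0$. Then $x_{c^-}\le v_c/\Lambda\le x_c/2$. Switching to $x_{c^-}$ ads therefore saves type $c=(i,k)$ at least $\theta_ia_c/2$.

In a data reward scheme, (12) gives $a_c\le2[u(\omega(x_c))-u(\omega(x_{c^-}))]$. The active $a_c$ thus sum to at most 2. The Cauchy–Schwarz inequality gives $\sum_c\sqrt{a_c}\le n+\sqrt2\,n<4n$.

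**Step 3: We bound credit schemes.** Define active types as before. Put $r_c=\rho(x_c)$ and $\nu(r)=\sup\{u(z):T(z)\le r\}\in[0,1]$.

An active type $c$ could keep its plan and watch $x_{c^-}$ ads. Hence $r_c-r_{c^-}\ge\theta_ia_c/2\ge\theta_i/(2n^2)$. In particular, the credits increase along the order.

Suppose that $c^+$ exists and has the same disutility as $c$. Its valuation is at least $\Lambda\theta_i$, so $r_{c^+}-r_c\ge\theta_i\ge t_c$. It follows that $T(z_c)\le r_c+t_c\le r_{c^+}$, and so $u(z_c)\le\nu(r_{c^+})$. Type $c$ could also watch $x_{c^-}$ ads and take any plan that is then free. Therefore

$$a_c\le2\big[u(z_c)-\nu(r_{c^-})\big]\le2\big[\nu(r_{c^+})-\nu(r_{c^-})\big].$$

These $a_c$ sum to at most 4, so their square roots sum to at most $2n$. At most $n$ active types remain, one for each disutility, and each contributes at most 1. Including the inactive types, $\sum_c\sqrt{a_c}\le4n$.

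Since $4\sqrt5<10$, the theorem follows for large $M$. ∎
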